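# When Pruning Inflates Profit: Tight Bounds for Restricted Menus in Mixed Bundle Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed bundle pricing asks a seller to price the subsets of $n$ products for $m$ customer segments. Ding et al. (2025) make the exact formulation tractable by predicting what each segment buys and optimizing over the predicted bundles only. Pruning also deletes constraints, so the pruned optimum can exceed the true optimum. We determine by how much. For the concave valuations of their model with a common shipping cost, and for all subadditive valuations, the worst-case ratio is exactly $1$, $3/2$ and $7/4$ for $m=2,3,4$, and exactly $(m+1)/3$ for every $m\ge5$. It is exactly $m/2$ for monotone valuations, and $(1/4+o(1))m$ for additive valuations without costs. In terms of products, it is $(1-o(1))n$ without costs and $\Theta(n)$ with costs. Every lower bound holds when the prediction is perfect. Moreover, when customers can combine bundles, the prices computed from a perfect prediction can earn an arbitrarily small fraction of the optimum. Closing the predicted family under unions removes both effects.

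## 1 Introduction

A seller who offers several bundles must expect some customers to buy more than one. The mixed bundling formulation of Hanson and Martin (1990) accounts for this by pricing every subset of the products and requiring subadditive prices. Its size is exponential in the number of products.

Ding et al. (2025) avoid this size by pruning. A graph neural network (GNN) predicts which products each segment buys in an optimal solution. The formulation is then solved over a small family $\mathfrak B$ built from the prediction, with subadditivity imposed on covers within $\mathfrak B$. Write $\Xi(\mathfrak B)$ for the resulting value, $\mathfrak F$ for the family of all bundles, and $\mathfrak S^\star$ for the family purchased in an optimal solution over $\mathfrak F$.

In an appendix, Ding et al. observe that $\Xi(\mathfrak S^\star)\ge\Xi(\mathfrak F)$ and give an example with values 62 and 60. The excess arises because the pruned model does not consider combinations of retained bundles unless they too were retained. In their example, the third segment would rather buy two single products than its assigned bundle. If it does so, the profit is 42. This suggests three questions.

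1. ***Segments:*** *How large can $\Xi(\mathfrak B)/\Xi(\mathfrak F)$ be with $m$ segments, and does a perfect prediction keep it small?*
2. ***Products:*** *How much protection do the retained cover constraints give with $n$ products?*
3. ***Deployment:*** *What do the pruned prices earn when customers can combine bundles?*

For the first question, we find the exact worst case for every $m$. The upper bound averages menus with at most three offers. The lower bound is an instance whose unique optimal product-assignment matrix is the identity, so the inflation occurs without any prediction error.

For the second question, we show that the cover constraints reduce the worst case from exponential to linear in $n$. Without costs the ratio is at most $n$, and it can exceed $n-7n^{2/3}$.

For the third question, we show that there is no guarantee, even with three segments and three products. A guarantee is restored by closing the family under unions.

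The paper thus makes three contributions. First, it gives the tight bounds in Table 1. Second, it shows that a perfect predictor approaches each of them. Third, it determines the exact worst-case ratio between deterministic buy-one and buy-many revenue for a buyer with $m$ subadditive or monotone types.

**Table 1.** Worst-case value of $\Xi(\mathfrak B)/\Xi(\mathfrak F)$.

| Setting | Ratio |
|---|---|
| Concave or subadditive valuations, $m\ge5$ | $(m+1)/3$ |
| Monotone valuations, $m\ge2$ | $m/2$ |
| Additive valuations, no costs | $m/4+O(\sqrt m)$ |
| Square-root valuations | $\Theta(m)$ |
| $n$ products, no costs | $n-O(n^{2/3})$ |
| $n$ products, with costs | $\Theta(n)$ |

## 2 Literature Review

Our results draw on three lines of work.

**Bundle pricing.** Tractable substitutes for mixed bundling, such as bundle-size pricing (Chu et al. 2011), are usually judged by how much profit they lose. We study the opposite error. The only previous evidence on it for cover-constrained pruned menus that we know of is the example of Ding et al. (2025).

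**Buy-one and buy-many mechanisms.** Without costs, $\Xi(\mathfrak F)$ is the optimal deterministic buy-many revenue (Briest et al. 2015, Chawla et al. 2019). For an additive buyer, Hart and Nisan (2019) show that a buy-one menu with $m$ entries earns at most $m$ times the grand-bundle revenue. They also construct deterministic menus that earn exponentially more, in $n$, than item pricing. Chawla et al. (2019) bound buy-many revenue by $O(\log n)$ times item-pricing revenue.

Together these results place the deterministic buy-one to buy-many ratio between $m/\operatorname{polylog}m$ and $m$. However, the menus behind the lower bound violate the cover constraints, so they are infeasible in the pruned model. Babaioff et al. (2018) prove the tight ratio $3/2$ for two correlated additive items. Assadi et al. (2023) study buyers limited to $k$ purchases and illustrate how buy-one revenue overstates actual revenue.

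**Techniques.** Geometrically separated values with reciprocal weights come from Briest et al. (2015) and Hart and Nisan (2019). Set systems with small intersections appear in the lower bound of Assadi et al. (2023), and ours is the polynomial design of Nisan and Wigderson (1994). Charging a bundle to the cheapest prices of its products follows Chawla et al. (2019). We also use the discounting argument that Balcan et al. (2008) attribute to Nisan, and the entropy proof of Chang's inequality (Impagliazzo et al. 2014).

## 3 Problem Definition

There are products $[n]$ and segments $[m]$. Segment $k$ has a weight $\alpha_k>0$ and a monotone valuation $R_k$ on $\mathfrak F=2^{[n]}$ with $R_k(\emptyset)=0$. Scaling the weights does not affect ratios, so we do not normalize them.

The valuations are *subadditive* if $R_k(S\cup T)\le R_k(S)+R_k(T)$. They are *concave* if
$$R_k(S)=f\Big(\sum_{j\in S}u_{kj}\Big)$$
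for utilities $u_{kj}\ge0$ and one increasing concave function $f$ with $f(0)=0$. This is the class used by Ding et al. Concave valuations are subadditive, and they are *additive* when $f(x)=x$.

A nonempty bundle costs $c(S)=c^s+\sum_{j\in S}c_j$, where all terms are nonnegative, and $c(\emptyset)=0$. Ding et al. let the shipping cost $c^s$ depend on the segment. Remark 1 treats that case.

Let $\emptyset\in\mathfrak B\subseteq\mathfrak F$. Prices $p:\mathfrak B\to\mathbb R_+$ are *admissible* if $p(\emptyset)=0$ and
$$p(S)\le\sum_{T\in\mathcal C}p(T)\qquad\text{whenever }S\in\mathfrak B,\ \ \mathcal C\subseteq\mathfrak B,\ \ S\subseteq\bigcup_{T\in\mathcal C}T.$$
A *solution* consists of admissible prices and an assignment $B_k\in\arg\max_{S\in\mathfrak B}\{R_k(S)-p(S)\}$. We define
$$\Xi(\mathfrak B)=\max\sum_k\alpha_k\big(p(B_k)-c(B_k)\big),$$
where the maximum is over solutions. This is the value of the mixed-integer program of Ding et al. That program also caps prices at $R_{\max}=\max_kR_k([n])$, which changes nothing because truncation preserves admissibility and choices.

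Call an instance *uniquely labeled* if $\Xi(\mathfrak F)$ has a unique optimal assignment $(B_k^\star)$ and every $B_k^\star$ is nonempty. Its label is the matrix $\mathbf Q^\star$ with entries $\mathbf 1\{j\in B_k^\star\}$. A prediction is *perfect* if thresholding it gives $\mathbf Q^\star$. The fixed cutoff pruning (FCP) policy of Ding et al. then solves the problem over
$$\mathfrak S^\star=\{\emptyset,B_1^\star,\dots,B_m^\star\}.$$

All our lower-bound instances have $c^s=0$ and a common unit cost $\eta>0$ that can be taken arbitrarily small. Its only role is to make the label unique. Costs do not affect feasibility, so the same ratios are approached with zero costs.

## 4 Worst-Case Bounds

This section states the results. The proofs are in the appendix.

### 4.1 Number of Segments

Define
$$\gamma_1=\gamma_2=1,\qquad\gamma_3=\tfrac32,\qquad\gamma_4=\tfrac74,\qquad\gamma_m=\tfrac{m+1}3\quad(m\ge5).$$

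**Theorem 1.**

(i) *For subadditive valuations, $\Xi(\mathfrak B)\le\gamma_m\,\Xi(\mathfrak F)$ for every family $\mathfrak B$.*

(ii) *For every $m\ge3$ and $\varepsilon>0$, there is a uniquely labeled instance with concave valuations, $n=m$ and $\mathbf Q^\star=I_m$ such that $\Xi(\mathfrak S^\star)\ge(\gamma_m-\varepsilon)\,\Xi(\mathfrak F)>0$.*

(iii) *For monotone valuations, both statements hold with $\max\{1,m/2\}$ in place of $\gamma_m$.*

The constant 3 has a simple source. The full model can keep the profit from any two segments. It can also keep a third by granting it a discount equal to its surplus. That discount is recovered in another menu, where the same segment is the lowest one served and its surplus can be extracted.

In part (ii), each row of $\mathbf Q^\star$ has a single nonzero entry. Hence the progressive cutoff pruning (PCP) policy of Ding et al. returns the same family as FCP. The upper bounds do not use the cover constraints, so Theorem 1 also gives the exact ratio between deterministic buy-one and buy-many revenue.

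The extremal instances have very unequal weights. Equal weights, as in sample average approximation, reduce the ratio but do not make it bounded.

**Corollary 1.** *With equal weights and monotone valuations, $\Xi(\mathfrak B)\le(1+\ln m)\,\Xi(\mathfrak F)$. For infinitely many $m$, a uniquely labeled concave instance with equal weights has $\Xi(\mathfrak S^\star)/\Xi(\mathfrak F)=\Omega(\log m)$.*

### 4.2 Number of Products

**Theorem 2.**

(i) *For monotone valuations, $\Xi(\mathfrak B)\le(3n+1)\,\Xi(\mathfrak F)$ for every family $\mathfrak B$. With zero costs, $\Xi(\mathfrak B)\le n\,\Xi(\mathfrak F)$.*

(ii) *For every $n>343$, a uniquely labeled additive instance has $\Xi(\mathfrak S^\star)/\Xi(\mathfrak F)\ge n-7n^{2/3}$.*

Theorems 1 and 2 together show that the worst case for concave valuations is $\Theta(\min\{m,n\})$.

### 4.3 Fixed Valuation Functions

Theorem 1(ii) chooses $f$ adversarially. The main experiments of Ding et al. use $f(x)=\sqrt x$, and their extension uses $f(x)=x$. The ratio is linear for both.

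**Theorem 3.** *Let $m\ge2$.*

(i) *For additive valuations and zero costs,*
$$\Xi(\mathfrak B)\le\Big(\frac m4+\frac32\sqrt m+\frac12\Big)\,\Xi(\mathfrak F).$$
*For every $\varepsilon>0$, a uniquely labeled additive instance has $\Xi(\mathfrak S^\star)/\Xi(\mathfrak F)\ge m/4-\varepsilon$.*

(ii) *For each $\beta\in(0,1)$ there is $\kappa_\beta>0$, independent of $m$, such that a uniquely labeled instance with $f(x)=x^\beta$ has $\Xi(\mathfrak S^\star)/\Xi(\mathfrak F)\ge\kappa_\beta m$.*

## 5 Extension: Customers Who Combine Bundles

If the seller can enforce one bundle per customer, it really earns $\Xi(\mathfrak B)$. Otherwise, the relevant quantity is the profit when each segment buys its best set of offered bundles. We call this the *realized profit*.

**Proposition 1.**

(i) *For every $\varepsilon>0$, there is a uniquely labeled additive instance with $m=n=3$ in which the unique optimal prices over $\mathfrak S^\star$ realize less than $\varepsilon\,\Xi(\mathfrak F)$.*

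(ii) *If $\mathfrak B$ is closed under unions, its optimal prices realize at least $\Xi(\mathfrak B)$, and $\Xi(\mathfrak B)\le\Xi(\mathfrak F)$. If also $\mathfrak B\supseteq\mathfrak S^\star$, then $\Xi(\mathfrak B)=\Xi(\mathfrak F)$.*

The union closure of an FCP family has at most $2^m$ members, regardless of $n$.

**Remark 1 (Segment-dependent shipping costs).** Suppose segment $k$ has shipping cost $c_k^s$, and put $D=\sum_k\alpha_k(c_k^s-\min_lc_l^s)$. Lowering every shipping cost to the minimum does not decrease $\Xi(\mathfrak B)$, and it raises $\Xi(\mathfrak F)$ by at most $D$. Hence Theorems 1(i) and 2(i) hold with $\Xi(\mathfrak F)+D$ on the right. Some additive term is necessary: Appendix A.6 gives an instance with $\Xi(\mathfrak B)>\Xi(\mathfrak F)=0$.

## 6 Conclusion

A pruned mixed bundling model can overstate the true optimum by a factor of $(m+1)/3$ for $m\ge5$, and by no more. Accurate prediction does not prevent this, because the error comes from the deleted constraints. When customers can combine purchases, a pruned menu should therefore be evaluated by its realized profit or optimized over its union closure.

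These are worst-case statements, and they do not estimate the effect on the random instances of Ding et al. Two leading constants remain open: the one for square-root valuations, and the one in Theorem 2 with costs, which lies between 1 and 3.

# Appendix

## A Supplementary Proofs

### A.1 Preliminaries

Write $X=\Xi(\mathfrak F)$. In a given solution, segment $k$ has margin $\pi_k=p(B_k)-c(B_k)$ and surplus $s_k=R_k(B_k)-p(B_k)\ge0$. An *offer* is a pair $(T,P)$ of a bundle and a price $P\ge0$. Its margin is $P-c(T)$.

**Lemma 1.** *Post a finite list of offers. Let each segment buy a surplus-maximizing set of them, and let the seller pay the cost of their union. The resulting profit is at most $X$.*

*Proof.* Let $\bar p(S)$ be the price of the cheapest cover of $S$ by offers, capped at $R_{\max}+1$. These prices are admissible on $\mathfrak F$. By monotonicity of the valuations, no bundle gives a segment more surplus under $\bar p$ than its best set of offers. The union of that set attains this surplus, so it is an optimal choice and its price is the total paid. ∎

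Since $c$ is subadditive, a set of offers yields at least the sum of its margins. We will repeatedly use the following consequence.

> (∗) Suppose all margins are nonnegative. Suppose an offer of margin $\rho$ is at least as good for segment $k$ as every set of offers with margins below $\rho$, including the empty set. Then $k$ has an optimal purchase that yields at least $\alpha_k\rho$.

For example, take a solution over any family and a number $a>0$. Posting each $B_k$ with $\pi_k\ge a$ at margin $a$ gives
$$a\sum_{k:\,\pi_k\ge a}\alpha_k\le X.\tag{1}$$

**Lemma 2.** *Consider an optimal solution over $\mathfrak F$ with positive unit costs.*

(a) *No proper subset of $B_k$ has the same value to $k$ as $B_k$.*

(b) *Let $(T,P)$ be an offer such that $R_l(U)-P-p(U\setminus T)\le s_l$ for all segments $l$ and bundles $U$. If equality holds for segment $k$ and bundle $U$, then $P+p(U\setminus T)-c(U)\le\pi_k$.*

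*Proof.* (a) Such a subset is no dearer than $B_k$, and it is no cheaper because $B_k$ was chosen. Assigning it to $k$ would save cost.

(b) The prices $p'(U)=\min\{p(U),\,P+p(U\setminus T)\}$ are admissible. They give no segment $l$ more than $s_l$, so each $B_l$ keeps its price and remains an optimal choice. Segment $k$ may switch to $U$, whose new price must equal $P+p(U\setminus T)$. By optimality, the switch cannot increase profit. ∎

**Lemma 3.** *Fix the weights and costs, and let valuations $R^{(\nu)}$ converge to $R$. Then the optimal values over $\mathfrak F$ converge. If the limit has a unique optimal assignment, that assignment is uniquely optimal for all large $\nu$.*

*Proof.* Let $(p,B)$ be optimal for $R$, and let $|R^{(\nu)}-R|\le\tau$ with $0<\tau<1$. The prices $(1-\lambda)p+\lambda c$ with $\lambda=\sqrt\tau$ are admissible. Suppose $k$ chooses $S$ at these prices under $R^{(\nu)}$. Adding the two choice inequalities gives $p(S)-c(S)\ge\pi_k-2\tau/\lambda$. The new margin is $(1-\lambda)(p(S)-c(S))$, so the lower limit of the optimal values is at least $X$.

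Conversely, optimal solutions may be taken to have bounded prices. Each of their limit points is a solution for $R$, and is optimal by the preceding paragraph. There are finitely many assignments, so both claims follow. ∎

### A.2 Upper Bounds in the Number of Segments

Fix an optimal solution over $\mathfrak B$ and ignore the segments with $\pi_k\le0$. Number the others in nondecreasing order of $w_k=\pi_k+s_k$. Put $r_k=\alpha_k\pi_k$ and $t_k=\alpha_ks_k$. By (1), $r_k\le X$.

**Lemma 4.** *For $i<j$,*
$$r_i+t_i+r_j\le X.\tag{2}$$
*If valuations are subadditive and $i<j<k$, then at least one of*
$$r_i+t_i+r_j+r_k-t_k\le X,\tag{3}$$
$$r_i+t_i+r_j-t_j+r_k\le X\tag{4}$$
*holds. Moreover, (3) holds whenever $r_j\le2r_k$.*

*Proof.* Let $a,b>i$ be distinct, with $\pi_a\le\pi_b$. Post $B_i,B_a,B_b$ at margins
$$\rho_i=w_i,\qquad\rho_a=\max\{w_i,\pi_a\},\qquad\rho_b=\max\{\rho_a,\pi_b-s_b\}.$$
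The first two bundles cost at least their original prices. We check (∗) for each segment and its own offer. Each margin $\rho_l$ is at most $w_l$, so the own offer is at least as good as buying nothing.

For $i$, no offer has a smaller margin.

For $a$, an offer of smaller margin exists only if $\rho_a=\pi_a$, and it is $B_i$. In that case $B_a$ has its original price and is at least as good.

For $b$, there are three cases.

- If $\rho_b=w_i$, no offer has a smaller margin.
- If $\rho_b=\rho_a>w_i$, then $\rho_b=\pi_a\le\pi_b$. Thus $B_b$ gives surplus at least $s_b$, while $B_i$ gives at most $s_b$.
- If $\rho_b>\rho_a$, then $B_b$ gives surplus $2s_b$. Each other offer gives at most $s_b$, so by subadditivity the two together give at most $2s_b$.

Lemma 1 now yields
$$r_i+t_i+r_a+\alpha_b\max\{\pi_a,\pi_b-s_b\}\le X.\tag{5}$$
Posting only the first two offers, with $a=j$, proves (2) without subadditivity.

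If $\pi_j\le\pi_k$, then (5) with $(a,b)=(j,k)$ gives (3). Otherwise take $(a,b)=(k,j)$ and put $\sigma=\min\{\pi_j-\pi_k,s_j\}$. Then
$$r_i+t_i+r_j+r_k-\alpha_j\sigma\le X,$$
which implies (4). Since $w_j\le w_k$, we have $s_k\ge s_j+\pi_j-\pi_k\ge2\sigma$. If also $r_j\le2r_k$, then $\alpha_j\le2\alpha_k$. Hence $\alpha_j\sigma\le t_k$, and (3) follows. ∎

*Proof of the upper bounds in Theorem 1.* If $X=0$, no segment has a positive margin. Otherwise scale so that $X=1$.

Averaging (2) over pairs shows that any $\ell\ge2$ segments contribute at most $\ell/2$. This proves the bound in (iii). For (i), we show that any $\ell$ segments contribute at most $\gamma_\ell$. The cases $\ell\le3$ are done.

*Four or five segments.* Number four segments $1,\dots,4$ in order, and let $\Sigma$ be their total contribution. Apply Lemma 4 to $(1,2,3)$. If (3) holds, add (2) for $(3,4)$. If (4) holds, add (2) for $(2,4)$. In either case,
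$$\Sigma+\min_kr_k\le2.\tag{6}$$
Also $\Sigma-\min_kr_k\le3/2$, so $\Sigma\le7/4$. For five segments, apply (6) to the four largest contributions. This bounds the total by $2=\gamma_5$.

*Six or more segments.* We use induction. If some $r_k\le1/3$, remove that segment and use $\gamma_\ell=\gamma_{\ell-1}+1/3$. Otherwise $e_k=r_k-1/3>0$ for all $k$. By (2), every $r_k<2/3$, so (3) holds for every triple. Inequalities (3) and (2) become
$$t_i+e_i+e_j+e_k\le t_k,\qquad t_i+e_i+e_j\le\tfrac13.$$
Suppose $\ell$ is even. Add the first inequality for $(1,2,3),(3,4,5),\dots,(\ell-3,\ell-2,\ell-1)$ and the second for $(\ell-1,\ell)$. The surplus terms telescope, leaving
$$\sum_{k=1}^{\ell}e_k+(e_3+e_5+\dots+e_{\ell-1})\le\tfrac13.$$
If $\ell$ is odd, apply this inequality after removing the segment with the smallest $e_k$. The term in parentheses is at least the removed value. In both cases $\sum_ke_k\le1/3$, so $\sum_kr_k\le(\ell+1)/3$. ∎

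### A.3 Lower Bounds in the Number of Segments

*Proof of the lower bounds in Theorem 1.* Let
$$(W_1,\dots,W_m)=\begin{cases}(\frac12,\frac12,1),&m=3,\\[1mm](\frac12,\frac12,\frac12,1),&m=4,\\[1mm](\frac23,\frac13,\frac23,\dots,\frac23),&m\ge5.\end{cases}$$
Put $G_k=W_k$ for $k\le2$ and $G_k=W_k/2$ for $k\ge3$. Then
$$W_1+G_2=1,\qquad W_i+G_j\le1\quad(i<j),\qquad\sum_kG_k=\gamma_m.$$

Fix $\delta,\eta\in(0,1]$ and $M>25/\delta$. Let $V_k=M^k$ and $h_k=(V_k+V_{k-1})/2$. Set $\alpha_k=W_k/V_k$, multiplied by $1+\delta$ for $k\le2$.

There are $m$ products. For $k\le2$, let $R_k(S)=V_k\mathbf 1\{k\in S\}$. For $k\ge3$, let
$$R_k(S)=\begin{cases}V_k,&k\in S\ \text{ or }\ |S\cap[k-1]|\ge2,\\ h_k,&k\notin S\ \text{ and }\ |S\cap[k-1]|=1,\\ 0,&\text{otherwise.}\end{cases}$$
We analyze this instance first and pass to a common function $f$ in Step 4.

**Step 1: the full optimum.** Take a solution over $\mathfrak F$ with positive revenue. Let $i$ be the first segment with $B_i\cap[i]\ne\emptyset$, and pick $x$ in this set. Earlier segments pay nothing, and $p(\{x\})\le p(B_i)\le V_i$.

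Let $j>i$ be the first segment, if any, for which $B_j\cap[j]$ contains some $y\ne x$. Then:

- A segment after $i$ and before $j$ values its bundle at most as much as $\{x\}$, so it pays at most $V_i$.
- Segment $j$ pays at most $V_j-R_j(\{x\})+V_i$, where $R_j(\{x\})\ge V_j/2$ if $j\ge3$.
- A segment after $j$ gets its maximum value from $\{x,y\}$, so it pays at most $V_i+V_j$.

Since $\alpha_kV_k\le2$, we have $\sum_{k>l}\alpha_kV_l\le2/(M-1)$ for every $l\ge0$. Hence the revenue is at most $1+\delta+4/(M-1)$ if $(i,j)=(1,2)$. In every other case it is at most $1+2\delta/3+4/(M-1)$.

On the other hand, the offers $(\{1\},V_1)$ and $(\{2\},V_2)$ earn profit at least $1+\delta-4/(M-1)$. Because $8/(M-1)<\delta/3$, every optimal solution has $(i,j)=(1,2)$, and
$$0<X\le1+\delta+\frac4{M-1}.$$

**Step 2: the label.** In an optimal solution, $1\in B_1$ and $2\in B_2$. Lemma 2(a) gives $B_1=\{1\}$ and $B_2=\{2\}$.

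For $k\ge3$ we have $p(\{1,2\})\le V_1+V_2<V_k-h_k$, so $R_k(B_k)=V_k$. By Lemma 2(a), $B_k$ is either $\{k\}$ or a pair in $[k-1]$.

Suppose it is a pair, and consider the offer $(\{k\},p(B_k))$. Segments $l<k$ do not value product $k$. Segments $l\ge k$ can already obtain their maximum value from $B_k$ at this price. The hypothesis of Lemma 2(b) therefore holds, with equality for segment $k$ and $U=\{k\}$. The new margin is $\pi_k+\eta$, a contradiction. Thus $\mathbf Q^\star=I_m$.

**Step 3: the pruned optimum.** On the family of singletons, all nonnegative prices are admissible. Set $p(\{1\})=R_1(\{1\})$, and set $p(\{k\})=R_k(\{k\})-R_k(\{1\})$ for $k\ge2$. Product $k$ is then an optimal choice for segment $k$, so
$$\Xi(\mathfrak S^\star)\ge\Big(1-\frac1M\Big)\gamma_m-\frac2{M-1}.$$
Taking $\delta$ small and $M$ large gives the required ratio.

**Step 4: a common concave function.** For $\Lambda>M$, let $f$ interpolate $(0,0)$ and $(\Lambda^k,V_k)$, $1\le k\le m+1$, linearly, and extend the last piece. Its slopes are positive and decreasing.

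Put $u_{kk}=\Lambda^k$, and put $u_{kj}=\Lambda^k/2$ when $k\ge3$ and $j<k$. All other utilities are zero. As $\Lambda\to\infty$, we have $f(\Lambda^k/2)\to h_k$ for $k\ge3$, and $f(z\Lambda^k)\to V_k$ for every fixed $z\ge1$. The concave valuations therefore converge to those above.

By Lemma 3, the label is $I_m$ for large $\Lambda$, and the full optimum converges. The price formulas of Step 3 remain valid, and their profit converges too. This proves (ii).

For (iii), take $W_k=G_k=1/2$ and $h_k=0$. Steps 1–3 apply with $\sum_kG_k=m/2$, and Step 4 is not needed. ∎

*Proof of Corollary 1.* With equal weights, (1) shows that the segment with the $i$th largest margin contributes at most $X/i$. Summing gives the upper bound.

For the lower bound, use the construction with $L\ge5$ segments, $\delta=1$ and $M=26$. Its ratio is $\Omega(L)$. Replace segment $k$ by $3M^L\alpha_k$ copies of unit weight. These numbers are integers, and their sum is at most $26^L$. In an optimal solution, all copies of a segment yield the same margin. Choosing any one copy of each segment therefore gives an optimal solution of the original instance. Hence the label remains unique and the ratio is unchanged. ∎

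### A.4 Bounds in the Number of Products

*Proof of Theorem 2(i).* Fix an optimal solution over $\mathfrak B$. For each product $x$ that occurs in $\mathfrak B$, let $a_x=\min\{p(T):x\in T\in\mathfrak B\}$. Admissibility gives
$$\max_{x\in B_k}a_x\le p(B_k)\le\sum_{x\in B_k}a_x.\tag{7}$$
With zero costs, (7) and (1) give
$$\Xi(\mathfrak B)\le\sum_xa_x\sum_{k:\,\pi_k\ge a_x}\alpha_k\le nX.$$

Now allow costs. If $\pi_k>c(B_k)$, then $\pi_k\le p(B_k)<2\pi_k$. By (7) and (1), such segments contribute at most
$$\sum_xa_x\sum_{k:\,\pi_k\ge a_x/2}\alpha_k\le2nX.$$

For the other segments, regard shipping as an extra product that belongs to every nonempty bundle. Fix one of the $n+1$ products, $x$. Post each $B_k\ni x$ with $\pi_k>0$ at margin $\min\{\pi_k,c_x\}$.

A purchase of two or more offers yields at least $c_x$, because $x$ is paid for twice and supplied once. A single offer with a smaller margin than $k$'s own offer has its original price, while $k$'s own offer has not become dearer. Thus $k$ has an optimal purchase with margin at least $\min\{\pi_k,c_x\}$. Lemma 1 gives
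$$\sum_{k:\,x\in B_k,\ \pi_k>0}\alpha_k\min\{\pi_k,c_x\}\le X.$$
Summing over $x$ shows that the segments with $0<\pi_k\le c(B_k)$ contribute at most $(n+1)X$. ∎

**Lemma 5.** *Let $\mathcal P_1,\dots,\mathcal P_L$ be nonempty families of $N$-element subsets of a finite set $Y$. Suppose the sets within each family are disjoint, $\mathcal P_1$ partitions $Y$, and sets from different families share at most $\theta N$ elements, where $\theta<1$. Put $m=\sum_\ell|\mathcal P_\ell|$.*

*For every $\varepsilon>0$, there is a uniquely labeled additive instance with $m$ segments and $|Y|+L$ products such that*
$$\frac{\Xi(\mathfrak S^\star)}{\Xi(\mathfrak F)}\ge\frac{(1-\theta)mN}{|Y|}-\varepsilon.$$

*Proof.* The products are $Y\cup\{d_1,\dots,d_L\}$, each with unit cost $\eta\in(0,1)$. For each $S\in\mathcal P_\ell$, create a segment of level $\ell$. It has utility $M^\ell$ for each product in $S$, utility 1 for $d_\ell$, and utility zero otherwise. Its weight is $M^{-\ell}$, multiplied by $1+\delta$ if $\ell=1$. Asymptotic notation refers to $M\to\infty$ with everything else fixed.

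*The full optimum.* In a solution over $\mathfrak F$, let $A_\ell$ be the set of products of $Y$ bought by segments of level at most $\ell$, with $A_0=\emptyset$. Admissibility gives $p(A_{\ell-1})=O(M^{\ell-1})$. A segment $k=(\ell,S)$ weakly prefers $B_k$ to $A_{\ell-1}$, so
$$p(B_k)\le M^\ell\,\big|S\cap(A_\ell\setminus A_{\ell-1})\big|+O(M^{\ell-1}).$$
Summing, the revenue is at most $|Y|+\delta|A_1|+O(1/M)$. Pricing each product of $Y$ at $M$ earns profit at least $(1+\delta)|Y|-O(1/M)$. For large $M$, every optimal solution therefore has $A_1=Y$.

*The label.* Lemma 2(a) gives $B_k\subseteq S\cup\{d_\ell\}$. At level 1, the equality $A_1=Y$ forces $S\subseteq B_k$. At higher levels, $p(Y)=O(M)<M^2$ forces the same inclusion, since otherwise $B_k\cup Y$ would be strictly better.

If $d_\ell\notin B_k$, apply Lemma 2(b) to the offer $(\{d_\ell\},1)$ and $U=B_k\cup\{d_\ell\}$. The margin rises by $1-\eta$, a contradiction. Hence $B_k^\star=S\cup\{d_\ell\}$.

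*The pruned optimum.* Price each level-$\ell$ bundle at $(1-\theta)NM^\ell$. Any cover of such a bundle includes another bundle containing $d_\ell$, or the bundle itself, and all of these have the same price. So the prices are admissible.

A level-$\ell$ segment gets surplus $\theta NM^\ell+1$ from its own bundle and values every other bundle at most that much. The profit is therefore at least $(1-\theta)mN-O(1/M)$. Take $\delta$ small and then $M$ large. ∎

*Proof of Theorem 2(ii).* Choose a power of two $q$ with $n^{1/3}\le q<2n^{1/3}$. Put $Y=\mathbb F_q^2$ and $L=n-q^2$, so that $1\le L\le q^3$.

Choose distinct polynomials $g_1,\dots,g_L$ of degree at most 3 with zero constant term. Let $\mathcal P_\ell$ consist of the graphs of $g_\ell+a$ for $a\in\mathbb F_q$. Each family partitions $Y$, and graphs from different families share at most three points. Lemma 5 applies with $N=q$, $\theta=3/q$ and $m=qL$. It gives ratios approaching
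$$(n-q^2)(1-3/q)>n-7n^{2/3}.\qquad∎$$

### A.5 Fixed Valuation Functions

*Proof of Theorem 3(i).* For the lower bound, take $Y=\{0,1\}^{m-1}$. Let $\mathcal P_1$ consist of $\{y:y_1=0\}$ and $\{y:y_1=1\}$. For $2\le\ell\le m-1$, let $\mathcal P_\ell$ consist of the single set $\{y:y_\ell=1\}$. Apply Lemma 5 with $N=|Y|/2$ and $\theta=1/2$.

For the upper bound, put $\mu_x=\max_k\alpha_ku_{kx}$. Pricing each product at the utility of a maximizing segment shows that $\sum_x\mu_x\le X$.

Order an optimal solution over $\mathfrak B$ by the prices $p_k=p(B_k)$. For integers $k\notin[m]$, put $B_k=\emptyset$ and $p_k=0$. For each $j\ge1$, self-selection gives
$$\alpha_kp_k\le\alpha_kp_{k-j}+\sum_{x\in B_k\setminus B_{k-j}}\mu_x.\tag{8}$$
Fix an integer $L\ge2$. Average (8) over $1\le j<L$ with weights $\lambda_j=(L-j)/\binom L2\le2/L$, and sum over $k$. By (1), the first terms total at most
$$\frac2L\sum_ip_i\sum_{k>i}\alpha_k\le\frac{2m}LX.$$

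For the second terms, fix $x$ and consider the sequence $b_k=\mathbf 1\{x\in B_k\}$, $k\in\mathbb Z$. Let $N_j$ count the indices $k$ with $(b_{k-j},b_k)=(0,1)$. The sequence has finite support, so exactly $2N_j$ pairs at distance $j$ have unequal entries.

Each such pair lies in $L-j$ windows of $L$ consecutive indices. A window contains at most $L^2/4$ unequal pairs, and only $m+L-1$ windows meet $[m]$. Hence
$$\sum_j\lambda_jN_j\le\frac{(m+L-1)L^2/8}{\binom L2}=\frac m4+\frac m{4(L-1)}+\frac L4.$$
Combining the two estimates,
$$\Xi(\mathfrak B)\le\Big(\frac m4+\frac{9m}{4(L-1)}+\frac L4\Big)X.$$
Take $L=\lceil3\sqrt m\rceil+1$. ∎

For part (ii), let $\mu$ be the uniform measure on $Y=\{0,1\}^L$, and let $S_k=\{y:y_k=1\}$.

**Lemma 6.** *For $\beta\in(0,1)$ and every chain $A_0\subseteq\dots\subseteq A_L\subseteq Y$,*
$$\Delta:=\sum_{k=1}^L\Big[\mu(A_k\mid S_k)^\beta-\mu(A_{k-1}\mid S_k)^\beta\Big]\le\frac{32}\beta\,\mu(Y\setminus A_0).$$

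*Proof.* If $\mu(A_0)\ge3/4$, all the conditional probabilities are at least $1/2$. The derivative of $x^\beta$ is at most 2 there, so $\Delta\le4\mu(Y\setminus A_0)$. For the remaining case it suffices to prove $\Delta\le8/\beta$.

For $t\in(0,1]$, let $\Delta_t$ be the same sum with $x^\beta$ replaced by $\min\{x,t\}$. The terms with $\mu(A_k)<2t$ total at most $4t$. Let $A$ be the first set in the chain with $\mu(A)\ge2t$, if there is one. Its term is at most $t$.

Each later term is at most $t$, and it is nonzero only if $\mu(A\mid S_k)<t$. This implies $\mu(S_k\mid A)<1/4$. Suppose $J$ coordinates have this property. For a uniform point of $A$, each of them has entropy at most $\ln2-1/8$. Subadditivity of entropy gives $\ln|A|\le L\ln2-J/8$, so $J\le8\ln(1/t)$. Therefore
$$\Delta_t\le t\big(5+8\ln(1/t)\big).$$
For $x\in[0,1]$,
$$x^\beta=\beta x+\beta(1-\beta)\int_0^1\min\{x,t\}\,t^{\beta-2}\,dt.$$
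It follows that $\Delta\le2\beta+(1-\beta)(5+8/\beta)\le8/\beta$. ∎

*Proof of Theorem 3(ii).* Put $L=m-1$, $S_0=Y$ and $K=33/\beta^2$. The products are $Y\cup\{d_0,\dots,d_L\}$. Segment $k\in\{0,\dots,L\}$ has utility $M^{(k+1)/\beta}/|S_k|$ for each product in $S_k$, utility 1 for $d_k$, and utility zero otherwise. Its weight is $M^{-(k+1)}$, multiplied by $K$ if $k=0$. For each $M$, choose the unit cost $\eta\in(0,1)$ below every
$$\tau_k=R_k(S_k\cup\{d_k\})-R_k(S_k)>0.$$

*The full optimum.* Let $A_k=Y\cap(B_0\cup\dots\cup B_k)$. For $k\ge1$ we have $p(A_{k-1})=O(M^k)$. Also, $R_k(U)$ differs from $M^{k+1}\mu(U\cap Y\mid S_k)^\beta$ by at most 1. Comparing $B_k$ with $A_{k-1}$ and applying Lemma 6 bounds the revenue by
$$K\mu(A_0)^\beta+\Delta+O(1/M)\le K-\frac{\mu(Y\setminus A_0)}\beta+O(1/M).$$
The offer $(Y,M)$ earns $K-O(1/M)$. So for large $M$, every optimal solution has $A_0=Y$, and $p(Y)\le M+1$.

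*The label.* For $k\ge1$, each product of $S_k$ has marginal value at least $\beta M^{k+1}/(2|S_k|)$, which exceeds $p(Y)$. Together with Lemma 2(a), this gives $S_k\subseteq B_k\subseteq S_k\cup\{d_k\}$ for all $k$.

Suppose $B_k=S_k$, and consider the offer $(S_k\cup\{d_k\},\,p(S_k)+\tau_k)$. Other segments do not value $d_k$ and can already add $S_k$ for at most $p(S_k)$. Segment $k$ gets its maximum value from the offer, with unchanged surplus. Lemma 2(b) gives $\tau_k\le\eta$, a contradiction. Hence $B_k^\star=S_k\cup\{d_k\}$.

*The pruned optimum.* Each $B_k^\star$ contains a product found in no other bundle of $\mathfrak S^\star$, so all nonnegative prices are admissible. Price $B_0^\star$ at $R_{\max}$, and price $B_k^\star$ at $(1-2^{-\beta})M^{k+1}$ for $k\ge1$.

Segment $k\ge1$ values every $B_l^\star$ with $l\notin\{0,k\}$ at $2^{-\beta}M^{k+1}$, so its own bundle is an optimal choice. The ratio is therefore at least $(1-2^{-\beta})(m-1)/K-O(1/M)$. ∎

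### A.6 Customers Who Combine Bundles

*Proof of Proposition 1.* For (i), take $V\ge1$, weights $(2,2,1)$, and additive utilities
$$\mathbf u_1=(1,0,0),\qquad\mathbf u_2=(0,1,0),\qquad\mathbf u_3=(2,2,V).$$
The unit cost $\eta$ is positive and sufficiently small.

Consider $\mathfrak F$ first. If segments 1 and 2 both obtain their products, then $p(\{1,2\})\le2$. Segment 3 then has surplus at least 2, so it pays at most $V+2$, and at most $V+1$ if it lacks a product. If exactly one of the first two segments obtains its product, revenue is at most $2+(V+3)$. If neither does, it is at most $V+4$.

The item prices $(1,1,V)$ earn revenue $V+6$. By Lemma 2(a), the unique optimal assignment is therefore $\{1\},\{2\},\{1,2,3\}$.

Over $\mathfrak S^\star$, revenue above $V+6$ requires this same assignment. Its prices satisfy $p_1,p_2\le1$ and $p_{123}\le V+2+\min\{p_1,p_2\}$. The unique optimal prices are thus $(1,1,V+3)$, with revenue $V+7$.

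At these prices, segment 3 gets surplus 1 from its assigned bundle and surplus 2 from buying both singletons. The realized revenue is 6. Taking $V$ large proves (i).

For (ii), any set of offers is weakly dominated by its union, which belongs to $\mathfrak B$. Hence the optimal assignment remains an optimal choice when customers can combine bundles. Lemma 1 gives $\Xi(\mathfrak B)\le X$. If $\mathfrak B\supseteq\mathfrak S^\star$, restricting an optimal solution over $\mathfrak F$ to $\mathfrak B$ gives the reverse inequality. ∎

*Example for Remark 1.* Take the instance above with $\eta=0$, and let $\mathfrak B$ be its three purchased bundles together with $\emptyset$. Add a fourth segment with utility $H=V+5$ for each product, weight $\tau=1/(6H)$, and shipping cost $(V+13/2)/\tau$.

If an original segment buys a nonempty bundle, that bundle costs less than $H$, so the fourth segment also buys. The profit over $\mathfrak F$ is then at most $(V+6)+3H\tau-(V+13/2)=0$. Serving the fourth segment alone is also unprofitable, so $\Xi(\mathfrak F)=0$. However, the prices $(1,1,V+3)$ show that $\Xi(\mathfrak B)\ge1/2$.
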